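\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\UDE}{\UU^{+}_{\eta}(\RR)}
\newcommand{\aar}{\mathrm{aa}}
\newcommand{\cu}{\mathrm{c}}
\newcommand{\un}[1]{{#1}{\downarrow}}
\newcommand{\ito}{\mathrel{\smash{\overset{\m{i}}{\to}}}}
\newcommand{\dht}{\mathrm{dh}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\idc}{\mathrm{idc}}

\title{A Short Proof that Uncurrying Reflects\\ Innermost Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}

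\begin{document}
\maketitle

\begin{abstract}
Zankl, Hirokawa, and Middeldorp proved that uncurrying reflects innermost
termination and innermost derivational complexity of left head variable
free applicative term rewrite systems. We give a short, self-contained
proof of both results under the same assumption. The redex to be contracted
is chosen in the uncurried term, which makes the simulating step innermost
by construction. Neither rightmost innermost rewriting nor the theorems of
Krishna Rao and van Oostrom are needed. The same lemmata show that, for full
rewriting, uncurrying reflects derivational complexity and preserves
polynomial complexity of finite non-duplicating systems. An example shows
that the last statement fails without non-duplication.
\end{abstract}

\section{Introduction}

In an applicative term rewrite system every compound term has the same root
symbol, which leaves termination techniques little to work with. The
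uncurrying transformation of Hirokawa, Middeldorp, and Zankl~\cite{HMZ08}
restores function symbols with arguments. It turns a left head variable free
applicative system $\RR$ into a system $\UDE$. The main theorem
of~\cite{ZHM11} (Theorem~16 there; see also the journal
article~\cite{HMZ13}) states that $\RR$ is innermost terminating whenever
$\UDE$ is.

The proof in~\cite{ZHM11} takes a step of $\RR$ as given and builds a
sequence in $\UDE$ that simulates it on a partially uncurried term. Every
step of this sequence must be shown to be innermost. This requires a
commutation property of uncurrying and the subterm relation, a simulation
lemma for root steps, and an induction on contexts whose cases record which
applications have been uncurried. The simulation covers rightmost innermost
steps, and a theorem of Krishna Rao~\cite{K00} completes the argument.

We let the uncurried term decide where to rewrite. Take any of its innermost
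redexes. If an uncurrying rule applies to it, we apply that rule. If not,
the redex is completely uncurried, so it can imitate every step of its
curried version, and the imitating step is necessarily innermost. It remains
to bring a step of the curried version to the front of the given
$\RR$-sequence, which is an exchange of parallel steps. The argument treats
finite and infinite sequences alike, and so proves the result on innermost
derivational complexity \cite[Theorem~21]{ZHM11} at the same time.

\smallskip

Section~\ref{PRE} contains the definitions and Section~\ref{INN} the whole
proof of the main theorem. Section~\ref{DER} draws the consequences for
derivational complexity. Related work is discussed in Section~\ref{CON}.

\section{Preliminaries}
\label{PRE}

The notions below are those of~\cite{ZHM11}, in slightly lighter notation.

\subsection{Term Rewriting}

For terms, positions, contexts, and term rewrite systems (TRSs) we refer
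to~\cite{BN98}. A redex of a TRS $\RR$ is \emph{innermost} if none of its
proper subterms is $\RR$-reducible. Contracting such a redex is an
\emph{innermost step}, written $\ito_\RR$. Every reducible term contains an
innermost redex.

For $m \in \NN \cup \{\infty\}$, a term \emph{admits $m$ innermost steps} if
an innermost rewrite sequence of length $m$, not necessarily maximal, starts
from it. We put $\infty + 1 = \infty$. A TRS is \emph{innermost terminating}
if no term admits $\infty$ innermost steps.

\subsection{Derivational Complexity}

The \emph{derivation height} $\dht(t,\to) \in \NN \cup \{\infty\}$ is the
supremum of the lengths of the $\to$-sequences from $t$. With $|t|$ the size
of $t$, the \emph{derivational complexity} and its innermost variant are
\[
\dc_\RR(n) = \sup_{|t| \leqslant n} \dht(t,\to_\RR)
\qquad\text{and}\qquad
\idc_\RR(n) = \sup_{|t| \leqslant n} \dht(t,\ito_\RR).
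\]
For two TRSs $\RR$ and $\UU$, the function $\dc_{\RR/\UU}$ is defined in the
same way from the relation
${\to_{\RR/\UU}} = {\to_\UU^* \cdot \to_\RR \cdot \to_\UU^*}$.

\subsection{Uncurrying}

\emph{Applicative terms} are built from variables and constants with one
binary symbol $\circ$, which associates to the left and is often omitted. An
\emph{applicative TRS} (ATRS) is a TRS on such terms. It is \emph{left head
variable free} if no left-hand side has a subterm $x \circ t$ with $x$ a
variable. Each left-hand side then has the form $f\,\ell_1 \cdots \ell_j$
with $f$ a constant and $j \geqslant 0$.

\begin{center}
\textbf{\textit{Throughout, $\RR$ denotes a left head variable free ATRS.}}
\end{center}

The \emph{applicative arity} $\aar(f)$ of a constant $f$ is the largest $n$
such that some $f\,t_1 \cdots t_n$ occurs in a rule of $\RR$, and $0$ if $f$
does not occur. (The proofs use only that $\aar(f)$ is a natural number.)
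Let $f_0 = f$ and add a new $i$-ary symbol $f_i$ for each
$1 \leqslant i \leqslant \aar(f)$. Unless called applicative, terms may
contain these symbols. The \emph{uncurrying system} $\UU$ has the rules
\[
f_i(x_1,\dots,x_i) \circ y \to f_{i+1}(x_1,\dots,x_i,y)
\qquad (0 \leqslant i < \aar(f)).
\]
It is orthogonal and each of its steps removes one $\circ$. So every term
$t$ has a unique $\UU$-normal form $\un{t}$. For a substitution $\sigma$ we
define $\un{\sigma}$ pointwise.

The \emph{$\eta$-saturation} $\RR_\eta$ consists of $\RR$ and all rules
\[
\ell\,x_{j+1} \cdots x_i \to r\,x_{j+1} \cdots x_i
\]
where $\ell \to r \in \RR$, $\ell = f\,\ell_1 \cdots \ell_j$,
$j < i \leqslant \aar(f)$, and $x_{j+1},\dots,x_i$ are distinct fresh
variables. It is again left head variable free, and every $\RR_\eta$-step is
an $\RR$-step. We write
\[
\RR' = \{ \un{\ell} \to \un{r} \mid \ell \to r \in \RR_\eta \}
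\qquad\text{and}\qquad
\Sy = \UDE = \RR' \cup \UU.
\]

The \emph{currying map} $\cu$ sends terms to applicative terms:
\[
\cu(x) = x, \qquad
\cu(s_1 \circ s_2) = \cu(s_1) \circ \cu(s_2), \qquad
\cu(f_i(s_1,\dots,s_i)) = f\,\cu(s_1) \cdots \cu(s_i).
\]
It extends to contexts by $\cu(\Box) = \Box$ and to substitutions pointwise.
The following properties can be read off the definition.
\begin{itemize}
\item[(C1)] $\cu(s) \to_\UU^* s$, and $\cu(s) = s$ if $s$ is applicative.
\item[(C2)] If $s \to_\UU s'$ then $\cu(s) = \cu(s')$.
\item[(C3)] $\cu(C[s]) = \cu(C)[\cu(s)]$ and
$\cu(s\sigma) = \cu(s)\cu(\sigma)$.
\end{itemize}

\section{Innermost Uncurrying}
\label{INN}

Uncurrying may place one of two parallel redexes below the other. We
illustrate this obstacle, and our way around it, on the ATRS
of~\cite[Example~14]{ZHM11}.

\begin{example}
Let $\RR$ have the rules $\m{f} \to \m{g}$, $\m{f}\,x \to \m{g}\,x$, and
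$\m{a} \to \m{b}$. The term $\m{f}_1(\m{a})$ cannot follow the sequence
$\m{f}\,\m{a} \ito_\RR \m{g}\,\m{a} \ito_\RR \m{g}\,\m{b}$ by innermost
steps, because its only innermost redex is $\m{a}$. So we move the
contraction of $\m{a}$ to the front. The resulting sequence
$\m{f}\,\m{a} \ito_\RR \m{f}\,\m{b} \ito_\RR \m{g}\,\m{b}$ is matched by
$\m{f}_1(\m{a}) \ito_\Sy \m{f}_1(\m{b}) \ito_\Sy \m{g}_1(\m{b})$.
\end{example}

The first two lemmata do not involve any strategy. They are variants of the
simulation properties for full rewriting from~\cite{HMZ08}.

\begin{lemma}
\label{LEM:project}
If $s \to_{\RR'} s'$ then $\cu(s) \to_\RR \cu(s')$.
\end{lemma}
\begin{proof}
By (C1) and (C2), $\cu$ maps a rule $\un{\ell} \to \un{r}$ of $\RR'$ back to
the rule $\ell \to r$ of $\RR_\eta$. By (C3) it therefore maps $\RR'$-steps
to $\RR_\eta$-steps, and these are $\RR$-steps.
\end{proof}

\begin{lemma}
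\label{LEM:lift}
If $s$ is a $\UU$-normal form and $\cu(s) \to_\RR t$ then $s \to_{\RR'} s'$
for some $s'$ with $\cu(s') = t$.
\end{lemma}
\begin{proof}
We use induction on $s$, which cannot be a variable. If the step takes place
within the image under $\cu$ of an argument of $s$, apply the induction
hypothesis to that argument and use (C3).

Otherwise $\cu(s) = \ell\sigma$ and $t = r\sigma$ for a rule $\ell \to r$ of
$\RR_\eta$. Indeed, if $s = s_1 \circ s_2$ then the step is at the root. If
$s = f_i(s_1,\dots,s_i)$ then the redex is $f\,\cu(s_1) \cdots \cu(s_j)$ for
some $j \leqslant i \leqslant \aar(f)$, and we extend the applied rule by
$i-j$ variables.

Whether an application is a $\UU$-redex depends only on the root symbol of
its left argument. No such left argument is a variable in $\ell$, hence none
is in $\un{\ell}$. So instantiating $\un{\ell}$ by $\un{\sigma}$ creates no
$\UU$-redex, and $\un{\ell}\,\un{\sigma}$ is the $\UU$-normal form of
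$\ell\sigma = \cu(s)$. By (C1) this normal form is $s$. Thus
$s \to_{\RR'} \un{r}\,\un{\sigma}$, and
$\cu(\un{r}\,\un{\sigma}) = r\sigma = t$ by (C1) and (C2).
\end{proof}

The third lemma holds for every TRS. It is the exchange of parallel steps
that lies behind the irrelevance of redex selection in innermost
rewriting~\cite{K00,O07}. From here on $m$ ranges over
$\NN \cup \{\infty\}$.

\begin{lemma}
\label{LEM:exchange}
If $u$ is reducible and $C[u]$ admits $m+1$ innermost steps then there is a
step $u \ito u'$ such that $C[u']$ admits $m$ innermost steps.
\end{lemma}
\begin{proof}
Consider the longest prefix of the given sequence whose steps are at
positions parallel to the hole of $C$. These steps leave $u$ in place, and
they remain innermost steps when $u$ is replaced by another term. So if the
prefix is the whole sequence, any step $u \ito u'$ will do. Otherwise there
is a next step. As it is innermost and $u$ is reducible, it is not strictly
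above $u$. Hence the sequence begins with $C[u] \ito^k D[u] \ito D[u']$,
where $k$ is the length of the prefix and $u \ito u'$. Replace these $k+1$
steps by $C[u'] \ito^k D[u']$.
\end{proof}

We can now prove the main theorem, in a form that also covers finite
sequences.

\begin{theorem}
\label{THM:main}
Let $\RR$ be a left head variable free ATRS and $\Sy = \UDE$. An applicative
term that admits $m$ innermost $\RR$-steps also admits $m$ innermost
$\Sy$-steps. In particular, if $\Sy$ is innermost terminating then so is
$\RR$.
\end{theorem}
\begin{proof}
Since $\cu$ fixes applicative terms, it suffices to iterate the following
claim.
\begin{quote}
If $\cu(s)$ admits $m+1$ innermost $\RR$-steps then there is a step
$s \ito_\Sy s'$ such that $\cu(s')$ admits $m$ innermost $\RR$-steps.
\end{quote}
The term $s$ is $\Sy$-reducible, for either it contains a $\UU$-redex or
Lemma~\ref{LEM:lift} applies. Write $s = C[u]$ with $u$ an innermost
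$\Sy$-redex. Every $\Sy$-step from $u$ is then innermost.
\begin{itemize}
\item
If $u$ is a $\UU$-redex, contract it with a rule of $\UU$. By (C2) this does
not change $\cu(s)$.
\item
Otherwise $u$ is a $\UU$-normal form and an $\RR'$-redex. So $\cu(u)$ is
$\RR$-reducible by Lemma~\ref{LEM:project}. Applying
Lemma~\ref{LEM:exchange} to $\cu(s) = \cu(C)[\cu(u)]$ gives a step
$\cu(u) \ito_\RR t$ such that $\cu(C)[t]$ admits $m$ innermost $\RR$-steps.
Lemma~\ref{LEM:lift} gives $u \to_{\RR'} u'$ with $\cu(u') = t$. Take
$s' = C[u']$, for which $\cu(s') = \cu(C)[t]$. \qedhere
\end{itemize}
\end{proof}

\section{Derivational Complexity}
\label{DER}

The results of the previous section also settle how uncurrying relates the
lengths of rewrite sequences.

\subsection{Full Rewriting}

Lemmata~\ref{LEM:project} and~\ref{LEM:lift} alone yield the termination
theorem of~\cite{HMZ08} and the reflection of derivational
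complexity~\cite[Theorem~17]{ZHM11}.

\begin{theorem}
\label{THM:full}
A left head variable free ATRS $\RR$ is terminating exactly when
$\Sy = \UDE$ is. Moreover, for all $n$,
\[
\dc_\RR(n) \leqslant \dc_{\RR'/\UU}(n) \leqslant \dc_\Sy(n)
\qquad\text{and}\qquad
\dc_{\RR'/\UU}(n) \leqslant \dc_\RR(2n).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{LEM:project} and (C2), $s \to_{\RR'/\UU} s'$ implies
$\cu(s) \to_\RR \cu(s')$. Conversely, if $\cu(s) \to_\RR t$ then
Lemma~\ref{LEM:lift}, applied to $\un{s}$, gives $s \to_{\RR'/\UU} s'$ with
$\cu(s') = t$. So the $\RR'/\UU$-sequences from $s$ and the $\RR$-sequences
from $\cu(s)$ have the same lengths, finite or infinite. All claims follow,
because $\UU$ is terminating, $\cu$ fixes applicative terms, and
$|\cu(s)| \leqslant 2|s|$.
\end{proof}

Next we turn to the preservation of polynomial
bounds~\cite[Theorem~19]{ZHM11}. Duplicating systems, in which some rule has
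more occurrences of a variable on the right than on the left, are set aside
in~\cite{ZHM11}. We make this restriction part of the statement.

\begin{theorem}
\label{THM:poly}
Let $\RR$ be a finite, non-empty, left head variable free ATRS with
$\dc_\RR(n) \in \OO(n^k)$. Then $\dc_{\RR'/\UU}(n) \in \OO(n^k)$. If $\RR$
is non-duplicating then also $\dc_\Sy(n) \in \OO(n^k)$.
\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{THM:full}. If $\RR$ is
non-duplicating then so is $\RR'$, which is finite up to renaming. Hence an
$\RR'$-step adds at most $K$ occurrences of $\circ$, for a constant $K$,
while a $\UU$-step removes one. An $\Sy$-sequence from a term of size at most
$n$ has at most $\dc_\RR(2n)$ steps of $\RR'$, and therefore at most
$n + K \cdot \dc_\RR(2n)$ steps of $\UU$. Finally $k \geqslant 1$, as the
terms $\ell \circ \dots \circ \ell$ for a left-hand side $\ell$ show.
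\end{proof}

The reason given in~\cite{ZHM11} for setting duplicating systems aside is
that they have exponential complexity. Without left-linearity this need not
be so, and the hypothesis in Theorem~\ref{THM:poly} cannot be omitted.

\begin{example}
Let $\RR$ consist of the rules
\[
(\alpha)\quad
\m{f}\,(\m{s}\,x)\,(\m{s}\,\m{0})\,y\,y \to
\m{f}\,x\,y\,(\m{g}\,y\,y)\,(\m{g}\,y\,y)
\qquad\quad
(\beta)\quad
\m{f}\,x\,(\m{g}\,w\,w)\,y\,z \to \m{f}\,x\,w\,y\,z.
\]
Put $a_0 = \m{s} \circ \m{0}$ and $a_{j+1} = \m{g}_2(a_j,a_j)$. For all $i$
and $j$ we have
\[
\m{f}_4(\m{s}_1(x),a_i,a_j,a_j) \to_\Sy^*
\m{f}_4(\m{s}_1(x),\m{s}_1(\m{0}),a_j,a_j) \to_\Sy
\m{f}_4(x,a_j,a_{j+1},a_{j+1}).
\]
So $\m{f}_4(\m{s}_1^n(\m{0}),a_0,a_0,a_0)$ has a reduct containing $a_n$,
which has $2^n$ parallel $\UU$-redexes. Thus $\dc_\Sy(n+11) \geqslant 2^n$.

In contrast, $D(t) = \dht(t,\to_\RR)$ is at most $n^3$ for every applicative
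term $t$ of size $n$. We use induction on $n$. Write $t = h\,t_1 \cdots t_k$
with $h$ a constant or variable. Rewriting changes neither $h$ nor $k$. Fix
a sequence from $t$, and call a step a \emph{head step} if it is not within
one of the $k$ arguments. If there is none, the length is at most
$\sum_i D(t_i) \leqslant n^3$. So let $h = \m{f}$ and $k \geqslant 4$.
\begin{itemize}
\item
We first count the head steps. Let $\mu(\m{s}\,u) = 1 + \mu(u)$ and
$\nu(\m{g}\,u\,v) = 1 + \nu(u)$, with value $0$ on all other terms. Both
measures are invariant under rewriting. A head step by $\alpha$ decreases
$\mu$ of the first argument, so there are at most $|t_1|$ of these. A head
step by $\beta$ decreases $\nu$ of the second argument. This value is at most
$|t_2|$ initially and is $\nu(t_3) + j - 1 < n$ after the $j$-th head step by
$\alpha$. Hence there are at most $|t_2| + |t_1| \cdot n \leqslant n^2$ head
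steps.
\item
Next we count the other steps. Head steps replace the first argument by one
of its subterms, and head steps by $\beta$ do so for every argument. So
without a head step by $\alpha$ the count is at most $\sum_i D(t_i)$.
Otherwise let $u$ be the value of $y$ in the first such step. It is a common
reduct of $t_3$ and $t_4$, so up to this point arguments two to four have
taken at most $D(t_2) + D(t_3) + D(t_4) - 2D(u)$ steps. Afterwards they take
at most $5D(u)$ steps. For if $u$ does not contain $\m{f}$, they stay free
of $\m{f}$ and thus irreducible. If $u$ contains $\m{f}$, so does the second
argument from then on, which prevents another head step by $\alpha$. Hence
the count is at most $\sum_i D(t_i) + 3 \min \{ D(t_3), D(t_4) \}$.
\end{itemize}
By the induction hypothesis,
\[
D(t) \leqslant n^2 + \sum_i |t_i|^3 + 3 \min \{ |t_3|, |t_4| \}^3
\leqslant n^2 + \Bigl(\sum_i |t_i|\Bigr)^3
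\leqslant n^2 + (n-1)^3 \leqslant n^3.
\]
\end{example}

\subsection{Innermost Rewriting}

To obtain their Theorem~21, the authors of~\cite{ZHM11} use that innermost
and rightmost innermost derivation heights agree~\cite{K00,O07}. Here no
additional tool is required.

\begin{theorem}
If $\RR$ is a left head variable free ATRS and $\Sy = \UDE$ then
$\idc_\RR(n) \leqslant \idc_\Sy(n)$ for all $n$.
\end{theorem}
\begin{proof}
Theorem~\ref{THM:main} gives $\dht(t,\ito_\RR) \leqslant \dht(t,\ito_\Sy)$
for every applicative term $t$.
\end{proof}

\section{Conclusion}
\label{CON}

For left head variable free ATRSs, reflection of innermost termination and
of innermost derivational complexity follows from two facts about
unrestricted rewrite steps and one exchange of parallel steps. Both results
are due to Zankl, Hirokawa, and Middeldorp, who also showed that their
converses fail~\cite[Examples~9 and~22]{ZHM11}. The simplification lies in
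the proof of Theorem~\ref{THM:main}: once the redex is selected in the
uncurried term, it is irrelevant how far the surrounding context has been
uncurried, and no step has to be checked for being innermost.

The three lemmata have precedents. Lemmata~\ref{LEM:project}
and~\ref{LEM:lift} rework facts from~\cite{HMZ08} that are recalled
in~\cite[Lemmata~4--7]{ZHM11}; in particular the identity
$\un{(\ell\sigma)} = \un{\ell}\,\un{\sigma}$ comes from there. Curried
systems were studied through uncurrying rules earlier by Kahrs~\cite{K95}
and by Kennaway, Klop, Sleep, and de Vries~\cite{KKSV96}.
Lemma~\ref{LEM:exchange} is a one-step form of the selection invariance
established by Krishna Rao~\cite{K00} and generalized by van
Oostrom~\cite{O07}.

Among later work, Sternagel and Thiemann~\cite{ST11} generalize uncurrying
to arbitrary signatures and freely chosen applicative arities, and formalize
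it. Avanzini, Dal Lago, and Moser~\cite[Theorem~3]{ADM15} show that
uncurrying reflects call-by-value runtime complexity, for non-overlapping
systems from which the application symbol is eliminated entirely. The setting
of Theorem~\ref{THM:main} allows overlapping rules and head variables in
right-hand sides.

\begin{thebibliography}{10}

\bibitem{ADM15}
M.~Avanzini, U.~Dal Lago, and G.~Moser.
Analysing the complexity of functional programs: Higher-order meets
first-order.
In \emph{Proc.\ ICFP 2015}. Cited from the long version, arXiv:1506.05043.

\bibitem{BN98}
F.~Baader and T.~Nipkow.
\emph{Term Rewriting and All That}.
Cambridge University Press, 1998.

\bibitem{HMZ08}
N.~Hirokawa, A.~Middeldorp, and H.~Zankl.
Uncurrying for termination.
In \emph{Proc.\ LPAR 2008}, LNCS 5330, pp.~667--681, 2008.

\bibitem{HMZ13}
N.~Hirokawa, A.~Middeldorp, and H.~Zankl.
Uncurrying for termination and complexity.
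\emph{Journal of Automated Reasoning} 50(3), pp.~279--315, 2013.

\bibitem{K95}
S.~Kahrs.
Confluence of curried term-rewriting systems.
\emph{Journal of Symbolic Computation} 19(6), pp.~601--623, 1995.

\bibitem{KKSV96}
R.~Kennaway, J.\,W.~Klop, R.~Sleep, and F.-J.~de Vries.
Comparing curried and uncurried rewriting.
\emph{Journal of Symbolic Computation} 21(1), pp.~15--39, 1996.

\bibitem{K00}
M.\,R.\,K.~Krishna Rao.
Some characteristics of strong innermost normalization.
\emph{Theoretical Computer Science} 239(1), pp.~141--164, 2000.

\bibitem{O07}
V.~van Oostrom.
Random descent.
In \emph{Proc.\ RTA 2007}, LNCS 4533, pp.~314--328, 2007.

\bibitem{ST11}
C.~Sternagel and R.~Thiemann.
Generalized and formalized uncurrying.
In \emph{Proc.\ FroCoS 2011}, LNCS 6989, pp.~243--258, 2011.

\bibitem{ZHM11}
H.~Zankl, N.~Hirokawa, and A.~Middeldorp.
Uncurrying for innermost termination and derivational complexity.
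In \emph{Proc.\ HOR 2010}, EPTCS 49, 2011. arXiv:1102.3733.

\end{thebibliography}

\end{document}
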